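# How much independence does the exact solution of the Bernoulli matching model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priezzhev and Schütz computed the distribution of the length of the longest common subsequence when all matches are independent. We ask how far their result extends to match matrices in which only every $k$ entries are independent. For an $N\times N$ matrix with fixed match probability $p\in(0,1)$, we construct exactly $k$-wise independent matches, with $k=N/(\log N)^{O(1)}$, under which the length lies with high probability in a prescribed residue class modulo any $m\le\log N$. The total variation distance from the exact solution can therefore tend to one. This is optimal up to logarithmic factors: the distance tends to zero once $k\ge CN\log^2N$.

## I. Introduction

The similarity of two sequences is commonly measured by the length of their longest common subsequence (LCS). Put $\eta_{ij}=1$ if letter $i$ of the first sequence matches letter $j$ of the second, and $\eta_{ij}=0$ otherwise. The length obeys

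$$L_{i,j}=\max[L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\eta_{ij}],\qquad L_{i,0}=L_{0,j}=0.\tag{1}$$

In the Bernoulli matching (BM) model [1] the $\eta_{ij}$ are independent and equal to $1$ with probability $p=1-q\in(0,1)$. We write $\mathbb P$ and $\mathbb E$ for this law. Seppäläinen [2] found the law of large numbers

$$L_{N,N}\sim2\kappa N,\qquad \kappa=\frac{\sqrt p}{1+\sqrt p}.$$

Majumdar and Nechaev [3], using Johansson's theorem [4], identified Tracy–Widom fluctuations of order $N^{1/3}$. Priezzhev and Schütz [5] then obtained $\Lambda^Q_{X,Y}=\mathbb P[L_{X,Y}=Q]$ for all finite $X,Y$ through a mapping to an exclusion process.

Independence is the one approximation in this model. For two independent uniform words over $1/p$ letters, any three entries of $\eta$ are independent, but the four corners of a rectangle are not. It is therefore natural to ask which orders of correlation can affect the solution. Call a law $\mu$ on zero-one matrices *$k$-wise independent* if any $k$ entries have the same joint law as under $\mathbb P$. Equivalently, $\mu$ and $\mathbb P$ give the same mean to every polynomial of degree at most $k$ in the entries. We do not require the matrix to come from two words.

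Benjamini, Gurel-Gurevich and Peled [6] studied such questions for majority functions and percolation, and Alon and Nussboim [7] did so for random graphs. The theorems of Bazzi, Razborov and Tal [8] show that $k=O(\log^2M)$ approximately fixes the probability of a union of $M$ cylinder events. Here $M$ is exponential in $N$, so they give $k=O(N^2)$, the order of the number of entries. We know of no earlier lower bound growing polynomially in $N$ for this model.

In this paper we show that the order required is linear in $N$ up to logarithms. Write $L=L_{N,N}$. The main result is the following example.

**Theorem 1.** *There is an absolute constant $A$ such that the following holds for each fixed $p\in(0,1)$ and all large $N$. Let $k=\lfloor N/(\log N)^A\rfloor$. For all integers $r$ and $2\le m\le\log N$ there is a $k$-wise independent law $\mu$ with*

$$\mu[L\equiv r \bmod m]\ge1-\frac{C_p}{\sqrt{\log N}},\qquad\text{whereas}\qquad \mathbb P[L\equiv r \bmod m]\le\frac1m+\frac{C_p}{\sqrt{\log N}}.$$

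For $m=\lfloor\log N\rfloor$, the total variation distance between the law of $L$ under $\mu$ and $\Lambda_{N,N}$ tends to one. The example cannot be improved by more than a power of $\log N$.

**Theorem 2.** *Let $N\ge2$. If $\mu$ is $k$-wise independent with $k\ge3000N\lceil\log N\rceil^2$, then this distance is at most $N^{-\log N}$.*

The obvious approach to Theorem 1 is to impose a congruence on the entries along the optimal alignment. The difficulty is that these entries themselves determine which alignment is optimal. Resampling nearly $N$ of them moves its score by nearly $N^{1/2}$, far more than the fluctuation scale $N^{1/3}$. We overcome this by recognizing the optimal alignment with a randomized test whose degree is small compared with the number of entries to be constrained.

Section II treats the finite-size formula as an identity. Sections III and IV collect the geometric facts needed for the construction in Section V. Section VI proves Theorem 2.

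## II. The exact formula for finite sequences

We first explain why some error must be allowed. In the typical range of $Q$, exact agreement needs independence of quadratic order.

**Proposition.** *Let $0\le Q<X\le Y$. The probability of $\{L_{X,Y}\le Q\}$ equals its BM value under every $k$-wise independent law if and only if $k\ge(X-Q)Y$.*

*Proof.* We use the diagonal form of (1) from [9]. Extend $\eta$ by zeros. For $a,b\ge1$ put

$$G(a,b)=\max\{s\ge0:L_{a-1+s,\,b-1+s}\ge s\},$$

and put $G=0$ if $ab=0$. Since $L_{i,j}$ grows by at most one per diagonal step, $L_{X,Y}\le Q$ is equivalent to $G(X-Q,Y-Q)\le Q$. Let $g(a,b)=\max[G(a-1,b),G(a,b-1)]$. By (1), $G(a,b)$ is the least $s\ge g(a,b)$ with $\eta_{a+s,b+s}=0$.

Thus $\{L_{X,Y}\le Q\}$ is a disjoint union of cylinder events, one for each nondecreasing $(X-Q)\times(Y-Q)$ array $G$ with values in $\{0,\dots,Q\}$. Each prescribes $(X-Q)(Y-Q)$ zeros and $\sum(G-g)$ ones, at distinct sites of the rectangle. For each $a$ we have $\sum_b(G-g)\le Q$. Equality holds for every $a$ when $G=Q\,\mathbf 1\{a+b>X-Q\}$.

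The indicators of these cylinders therefore have maximal degree $(X-Q)Y$. Their leading coefficients all have the same sign, so this is the degree of $\mathbf 1\{L_{X,Y}\le Q\}$, which proves sufficiency. If $k$ is smaller, let $f\ne0$ be the part of this indicator orthogonal to the polynomials of degree at most $k$. For small $\varepsilon>0$, the law $(1+\varepsilon f)\mathbb P$ is $k$-wise independent and changes the probability. ∎

## III. Mapping of alignments to lattice paths

In Sections III–V, $p$ is fixed, $N$ is large, and the positive constants $c,C$ depend only on $p$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. We use the scales

$$h=\lceil\log N\rceil,\qquad B=h^{10},\qquad \ell=B^{50},\qquad \tau=\ell^{20},$$

with no attempt to optimize the exponents.

A *path* in $\{0,\dots,N\}^2$ takes steps $(1,0)$, $(0,1)$ and $(1,1)$. The diagonal edge ending at $(i,j)$ has weight $\eta_{ij}$, and the other edges have weight zero. A path is *complete* if it joins $(0,0)$ to $(N,N)$. Then $L$ is the largest weight $W$ of a complete path.

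The point $(i,j)$ has *time* $i+j$ and *position* $i-j$. The time of a diagonal edge, or of its entry, is that of its midpoint. The position $\sigma(t)$ of a path $\sigma$ is a 1-Lipschitz function of time. We write $|\sigma|$ for the duration of $\sigma$, $\operatorname{dev}\sigma$ for its largest deviation from its initial position, and

$$\operatorname{ex}\sigma=W(\sigma)-\kappa|\sigma|.$$

Divide the square into $K_1\times K_1$ *tiles*, truncated at the boundary. To *fill* a tile is to set all its entries to one. A tile is *improvable* for $\sigma$ if it contains a subpath of $\sigma$ with displacement $(a,b)$ and weight less than $\min(a,b)$. After filling $j$ improvable tiles there is a path with the same endpoints and weight at least $W(\sigma)+j$.

**Lemma 1.** *There are constants $K_1$ and $\alpha>0$, and an event $\mathcal G$ whose complement has negligible probability, on which:*

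*(a) $L\ge2\kappa N-N^{2/3}$;*

*(b) every path satisfies $\operatorname{ex}\sigma\le2h^2|\sigma|^{1/3}-c(\operatorname{dev}\sigma)^2/|\sigma|$;*

*(c) every path with $|\sigma|\ge h^2$ and $\operatorname{ex}\sigma\ge-\alpha|\sigma|$ has at least $\alpha|\sigma|$ improvable tiles.*

*Proof.* (a) The variable $(L-2\kappa N)/N^{1/3}$ converges in law [3–5]. Changing one row changes $L$ by at most one. The bounded differences inequality therefore gives $\mathbb EL=2\kappa N+O(\sqrt N)$, and then (a).

(b) We use the stationary model and the change of measure of [10]. Run (1) with boundary values whose increments are independent Bernoulli variables, with odds $\omega_1$ on the horizontal axis and $\omega_2$ on the vertical axis. This can only increase $L_{X,Y}$.

One cell maps its incoming pair of increments to its outgoing pair. It fixes $(1,0)$ and $(0,1)$, sends $(1,1)$ to $(0,0)$, and sends $(0,0)$ to $(\eta,\eta)$. If $\omega_1\omega_2=p$, this preserves the product law. By induction over cells, the increments on the right side of the rectangle are then independent with odds $\omega_2$.

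Take $\omega_1=\sqrt p\,e^{\theta-\lambda/2}$ and $\omega_2=\sqrt p\,e^{-\theta-\lambda/2}$ with $\lambda>0$. The corner value is the sum of the bottom and right increments. Tilting the bottom increments by $e^\lambda$ makes the model stationary. With $f(s)=\log(1+\sqrt p\,e^s)$ we get

$$\log\mathbb Ee^{\lambda L_{X,Y}}\le X\big[f(\theta+\tfrac\lambda2)-f(\theta-\tfrac\lambda2)\big]+Y\big[f(-\theta+\tfrac\lambda2)-f(-\theta-\tfrac\lambda2)\big].$$

Here $f'(0)=\kappa$, $f''(0)>0$, and $f'''$ is bounded. Put $T=X+Y$ and let $\theta$ be a small constant times $(Y-X)/T$. The right side is then at most

$$\lambda\big[\kappa T-c(X-Y)^2/T\big]+C\lambda^3T.$$

Take $\lambda=T^{-1/3}$, and use Markov's inequality and a union bound over endpoints. Outside a negligible event, every path with displacement $(X,Y)$ has excess at most $h^2T^{1/3}-c(X-Y)^2/T$. Splitting a path at a vertex of largest deviation gives (b).

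(c) Fix $\kappa'$ with $p/(1+p)<\kappa'<\kappa$, and put $\beta=(\kappa-\kappa')/4$. Cut a path of duration $T\ge h^2$ into $j$ pieces of duration $K$ or $K+1$, and a shorter remainder. Call a piece with displacement $(a,b)$ *saturated* if its weight is $\min(a,b)$. Call it *exceptional* if in addition this weight is at least $\kappa'(a+b)$.

For $a\le b$, greedy matching shows that $\mathbb P[L_{a,b}=a]=\mathbb P[\mathrm{Bin}(b,p)\ge a]$. Hence an exceptional piece with given endpoints exists with probability at most $e^{-cK}$. Different pieces use disjoint rectangles. The probability that some path with $j$ pieces has at least $\beta j$ exceptional ones is thus at most

$$(N+1)^2(2K+3)^j\,2^je^{-cK\beta j}.$$

For a large constant $K$, the sum over the possible $j$ is negligible.

If fewer than $\beta j$ pieces are exceptional and fewer than $\beta j$ are unsaturated, the weight is at most $(\kappa'+2\beta)T+K<(\kappa-\beta)T$. So a path with excess at least $-\beta T$ has at least $\beta T/(2K)$ unsaturated pieces. At most $T/K_1+2$ pieces fail to lie in a single tile, and a tile contains at most $2K_1$ pieces. Take $K_1\ge8K/\beta$, and then $\alpha$ small. ∎

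**Lemma 2.** *Let $\mathbb P_u$ be the law obtained from $\mathbb P$ by filling each tile of a deterministic set $\mathcal D$ independently with probability $u$. If $u^2|\mathcal D|\le h^{-2}$, then $\mathbb P_u[E]\le e\,\mathbb P[E]$ and $\mathbb P[E]\le e\,\mathbb P_u[E]$ for every event $E$, up to uniformly negligible additive errors.*

*Proof.* The likelihood ratio is the product over $\mathcal D$ of the factors $1-u+u\mathbf 1\{\text{tile full}\}/\mathbb P[\text{tile full}]$. Under either law their logarithms are independent, are $O(u)$, and have mean $O(u^2)$. By Hoeffding's inequality their sum lies in $[-1,1]$ except with probability $O(e^{-ch^2})$. ∎

We now fix a rule for breaking ties. Let $\mathcal M$ be a deterministic set of integer *special times*, with mutual distances at least $\tau$. Add $1/(4N)$ to the weight of each diagonal edge that has a special time and entry zero. Add also fixed positive numbers to all edges, with distinct subset sums and total less than $1/(4N)$. Call the resulting path weight $\widetilde W$.

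Distinct paths have distinct weights $\widetilde W$, and $0\le\widetilde W-W<1$. Each edge weight is still increasing in its entry. Let $\Gamma$ be the complete path maximizing $\widetilde W$. Then $W(\Gamma)=L$.

## IV. Competitors of the optimal path

A *detour* of a complete path $\gamma$ is a path between two vertices of $\gamma$ that has no other vertex, and no edge, in common with $\gamma$. We use the following terms.

- A detour *covers* the integer times strictly between those of its endpoints.
- It is *long* if its duration is at least $\tau$, and *short* otherwise.
- Its *deficit* is the weight $W$ of the bypassed part of $\gamma$ minus its own weight.
- It *beats* $\gamma$ if substituting it increases $\widetilde W$.

Every path between two vertices of $\gamma$ is a concatenation of edges of $\gamma$ and detours.

Let $\mathcal C$ be the set of times covered by long detours of $\Gamma$ with deficit at most $B$.

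**Lemma 3.** *For every choice of $\mathcal M$, $\;\mathbb E|\mathcal C|\le N/B$.*

*Proof. Step 1: nearby competitors.* This step adapts an idea of Dembin, Elboim and Peled [11]. For a deterministic complete path $\gamma$, let $H_\gamma$ be the event that some path $\sigma$, sharing no edge with $\gamma$, satisfies

$$\tau/2\le|\sigma|\le2\tau,\qquad \operatorname{ex}\sigma\ge-\tau^{0.4},$$

and has $|\sigma(t)-\gamma(t)|>10\ell$ at no more than $\alpha|\sigma|/8$ integer times.

Fix the starting time $t_0$ of $\sigma$. Let $\mathcal D$ consist of the tiles containing a vertex with time in $[t_0,t_0+2\tau]$ and position within $10\ell$ of $\gamma$. Then $|\mathcal D|\le C\tau^{1.05}$. A vertex belongs to at most four tiles, so on $\mathcal G$ at least $\alpha|\sigma|/2$ tiles of $\mathcal D$ are improvable for $\sigma$.

Fill with $u=\tau^{-0.55}$. With conditional probability at least $1/2$, this creates a path of duration at most $2\tau$ and excess at least $c\tau^{0.45}$, violating Lemma 1(b). By Lemma 2 and a sum over $t_0$, $\mathbb P[H_\gamma]$ is negligible, uniformly in $\gamma$.

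The event $H_\gamma$ is increasing and depends only on the entries off $\gamma$. Given the entries on $\gamma$, the event $\{\Gamma=\gamma\}$ is decreasing in the others. Harris's inequality gives

$$\mathbb P[\Gamma=\gamma,\,H_\gamma]\le\mathbb P[\Gamma=\gamma]\,\mathbb P[H_\gamma].$$

Summing over $\gamma$ shows that $H_\Gamma$ has negligible probability.

*Step 2: regular segments.* Cut a complete path into *segments* at its first vertex of time at least $s\ell$, for $s=0,1,\dots$. Call a segment *regular* if it is not the last one, its deviation is at most $\ell^{0.8}$, and its excess is at least $-\alpha$ times its duration. A regular segment lies in one of the boxes

$$\{s\ell\le\text{time}\le(s+1)\ell+1,\ \ |\text{position}-z\ell^{0.8}|\le2\ell^{0.8}\},\qquad s,z\in\mathbb Z.$$

We consider only boxes that meet the square. For a box $Z$, let $\mathcal D_Z$ be the set of tiles meeting it, so that $|\mathcal D_Z|\le C\ell^{1.8}$.

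Suppose that $\mathcal G$ holds and that the complete path has excess at least $-N/\ell$. For each segment, the quantity $2h^2(\ell+1)^{1/3}-\operatorname{ex}$ is at least $c\operatorname{dev}^2/\ell$. These quantities sum to at most $Ch^2N\ell^{-2/3}$. Consequently

$$\sum_{\text{segments}}\operatorname{dev}^2\le Ch^2N\ell^{1/3},\qquad \#\{\text{irregular segments}\}\le N\ell^{-1.2}.\tag{2}$$

This applies to $\Gamma$. A segment meets $\mathcal D_Z$ for at most $C(1+\operatorname{dev}^2/\ell^{1.6})$ boxes $Z$. So on $\mathcal G$, the path $\Gamma$ meets $\mathcal D_Z$ for at most $CN/\ell$ boxes.

*Step 3: distant competitors.* Let $M_Z$ be the decrease in $L$ when all entries of $\mathcal D_Z$ are set to zero. If $M_Z>0$, then $\Gamma$ meets $\mathcal D_Z$. Hence $\sum_Z\mathbb P[M_Z>0]\le CN/\ell$.

Let $F_Z$ be the event that $M_Z=0$ and that some complete path of weight at least $L-B$ has at least $\alpha\ell/2$ improvable tiles in $\mathcal D_Z$.

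Fill tiles of $\mathcal D_Z$ in $J=\lceil\ell^{0.03}\rceil$ independent rounds, with probability $\ell^{-0.97}$ per tile and round. During this process $M_Z$ never decreases. Suppose $F_Z$ holds before a round. Since $\ell^{0.03}=B^{3/2}$, with probability at least $1/2$ the round fills more than $B$ of the improvable tiles, and $M_Z$ becomes positive. This can happen in only one round. Therefore

$$\tfrac12\sum_{j=0}^{J-1}\Pr[F_Z\text{ after }j\text{ rounds}]\le\Pr[M_Z>0\text{ after }J\text{ rounds}].$$

Lemma 2 applies at every stage, because $u\le2\ell^{-0.94}$. Summing over boxes gives

$$\sum_Z\mathbb P[F_Z]\le CN\ell^{-1.03}.\tag{3}$$

*Step 4: counting covered times.* Work on $\mathcal G\setminus H_\Gamma$. A minimal cover by intervals splits into two families of pairwise disjoint intervals. We may therefore choose long detours of deficit at most $B$, with disjoint open time intervals, that cover at least half of $\mathcal C$. Substituting all of them into $\Gamma$ gives a complete path $\sigma$ with

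$$\operatorname{ex}\sigma\ge-N^{2/3}-2NB/\tau.$$

Cut $\sigma$ into $O(N/\tau)$ pieces of duration at most $2\tau$, so that each chosen detour is a union of pieces of duration at least $\tau/2$. Every piece has excess at most $Ch^2\tau^{1/3}$. So the pieces with excess below $-\tau^{0.4}$ have total duration at most $Ch^2N\tau^{-1/15}\le N/\ell$.

Call an integer $t$ *far* if $|\sigma(t)-\Gamma(t)|>10\ell$. Since $H_\Gamma$ fails, each remaining piece of a chosen detour contains at least $\alpha/8$ times its duration in far times. Hence

$$|\mathcal C|\le2N/\ell+C\,\#\{\text{far times}\}.$$

Suppose that a regular segment of $\sigma$ contains a far time, and let $Z$ be its box. By the Lipschitz property $\Gamma$ avoids $\mathcal D_Z$. Thus $M_Z=0$, and the segment lies in a single detour. Substituting only this detour into $\Gamma$, and using Lemma 1(c), shows that $F_Z$ holds.

By (2) for $\sigma$, the number of far times is at most $C\ell\,(N\ell^{-1.2}+\sum_Z\mathbf 1_{F_Z})$. Now (3) gives $\mathbb E|\mathcal C|\le CN\ell^{-0.03}\le N/B$. ∎

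We also need many entries that can be changed without moving the optimal path. Call an entry *free* if it is zero and its edge lies on a complete path of weight $L$. Let $\mathcal T$ be the set of times of free entries. This set does not depend on $\mathcal M$.

**Lemma 4.** $\mathbb P[\,|\mathcal T|<N/h\,]\le Ch^{-1/2}$.

*Proof.* Let $s_t$ be the number of free entries of time $t$. Condition on all entries of other times. A path uses at most one entry of time $t$. For each such entry consider the best weight of a complete path through it, not counting the entry itself, and let $U$ be the set of maximizers. Free entries belong to $U$, and they can exist only if all entries of $U$ vanish. Thus $\mathbb Es_t^2\le\max_jj^2q^j\le C$.

We now use a local modification in the manner of [12], taking $\mathcal M=\emptyset$. Let $E$ be the event that $\mathcal G$ holds, $|\mathcal C|\le N/h$ and $|\mathcal T|<N/h$. For $\eta\in E$, the path $\Gamma$ has at least $2\alpha N$ improvable tiles. At least $\alpha N$ of them contain no entry with time in $\mathcal C$.

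In any one such tile, turn the zeros into ones, one at a time, and stop just before $L$ first increases. This gives a matrix $\eta'$ with the same value of $L$, and an entry $e$ of the tile that is free for $\eta'$.

The path $\Gamma=\Gamma(\eta)$ has unchanged weight and is still optimal for $\eta'$. A free entry of $\eta'$ therefore lies on $\Gamma$, or on a detour with zero deficit for $\eta'$. It was already free for $\eta$, unless this detour uses a changed entry. In that case the detour has deficit at most $K_1\le B$ for $\eta$ and covers a time outside $\mathcal C$, so it is short. It follows that

$$|\mathcal T(\eta')|\le N/h+C\tau\le2N/h.$$

A pair $(\eta',e)$ arises from a bounded number of matrices $\eta$, each with probability at most $C\,\mathbb P[\eta']$. By the Cauchy–Schwarz inequality,

$$\alpha N\,\mathbb P[E]\le C\,\mathbb E\Big[\mathbf 1\{|\mathcal T|\le2N/h\}\sum_ts_t\Big]\le C\Big(\frac{2N}h\sum_t\mathbb Es_t^2\Big)^{1/2}\le\frac{CN}{\sqrt h}.$$

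Lemmas 1 and 3 and Markov's inequality finish the proof. ∎

From now on put $n=N/\tau$.

**Lemma 5.** *There is a deterministic choice of $\mathcal M$ for which, with probability at least $1-Ch^{-1/2}$, the path $\Gamma$ has a diagonal edge with entry zero at $n/h^2$ or more times in $\mathcal M\setminus\mathcal C$.*

*Proof.* Select each time in $\{1,\dots,2N-1\}$ with probability $1/(4\tau)$, independently of the other times and of $\eta$. Keep the selected times that have no other selected time at distance less than $\tau$. Each time is kept with probability at least $1/(8\tau)$. Given $\mathcal T$, the number of kept times in $\mathcal T$ has variance at most $C|\mathcal T|/\tau$. By Lemma 4, Chebyshev's inequality and averaging, some deterministic $\mathcal M$ satisfies

$$\mathbb P\big[\,|\mathcal M\cap\mathcal T|\ge n/(10h)\,\big]\ge1-Ch^{-1/2}.$$

The set $\mathcal C$ is a union of runs of at least $\tau-1$ consecutive integers. So Lemma 3 gives $\mathbb E|\mathcal M\cap\mathcal C|\le3n/B$. Hence $(\mathcal M\cap\mathcal T)\setminus\mathcal C$ has at least $n/h^2$ elements with the stated probability.

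Let $t$ be one of them. A free entry of time $t$ lies on $\Gamma$ or on a detour of deficit zero. Such a detour is short, so it covers no other special time. If $\Gamma$ had no diagonal edge with entry zero at time $t$, the tie-breaking rule would make the detour beat $\Gamma$. ∎

## V. Construction of the dependent matches

Fix $\mathcal M$ as in Lemma 5, and note that $|\mathcal M|\le3n$. Fix $r$ and $2\le m\le\log N$.

**Estimating sums at low degree.** Number the special times consecutively. A *block* is a set of special times whose numbers form a dyadic interval $(i2^j,(i+1)2^j]$. There are at most $2N$ blocks, and their sizes sum to at most $6nh$. Every interval of special times is a disjoint union of at most $4h$ blocks, and we fix one such decomposition for each interval.

We estimate the sum of the bits in each block. Adding noisy dyadic sums is a device from differential privacy [13]. The estimator for a single block is a Jackson kernel, used as in quantum counting [14].

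Consider a block of size $a$ whose sum is $s\in[0,a]$. If $a\le h^8$, use the estimate $\hat s=0$. Otherwise put $b=\lceil100a/h^8\rceil$, and draw $\zeta\in[-\pi,\pi]$ with density

$$F(\zeta)\ \propto\ \left(\frac{\sin(b\zeta/2)}{b\sin(\zeta/2)}\right)^{4h}.$$

Write $s=a\cos\theta$ with $\theta\in[0,\pi/2]$, and set $\hat s=a\cos(\theta+\zeta)$.

Call the block *bad* if $|\zeta|>100/b$. Blocks of size at most $h^8$ are never bad. The ratio in parentheses is at least $0.9$ for $|\zeta|\le1/b$, and is always at most $\pi/(b|\zeta|)$ in absolute value. So a block is bad with probability at most $100(\pi/90)^{4h}\le N^{-5}$. If it is not bad, then $|\hat s-s|\le h^8$ for every $s$.

For any bounded measurable $g$, the mean of $g(\hat s)$ is

$$\int_{-\pi}^{\pi}g(a\cos\vartheta)\,F(\vartheta-\theta)\,d\vartheta.$$

This is an even trigonometric polynomial in $\theta$ of degree at most $2hb$. Thus the law of $\hat s$ is a polynomial in $s$, of degree at most $202a/h^7$, whose coefficients are signed measures.

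Use independent noise in different blocks, and from now on let $\zeta$ denote the whole family. For $x\in\{0,1\}^{\mathcal M}$ write $x(I)=\sum_{t\in I}x_t$. Let $\hat x$ be the family of block estimates. For an interval $I$, let $\hat x(I)$ be the sum of the estimates in its decomposition. We have shown that

$$|\hat x(I)-x(I)|\le4h^9\le B/4\quad\text{if $I$ contains no bad block},\tag{4}$$

and that

$$\operatorname{Law}(\hat x\mid x)=\sum_{|U|\le Cn/h^6}\Big(\prod_{t\in U}x_t\Big)\nu_U,\tag{5}$$

where the signed measures $\nu_U$ do not depend on $x$.

**A test for the optimal path.** Let $\gamma$ be any complete path. Its *marks* are its diagonal edges at special times. Let $x_t$ be the entry of the mark at time $t$, or $0$ if there is no such mark. Let $y$ denote all the other entries of $\eta$. Form the estimates $\hat x$, using the same noise $\zeta$ for every $\gamma$.

If a detour $\delta$ covers the set $I(\delta)$ of special times, its deficit has the form $x(I(\delta))+b_\delta(y)$. Let $S$ be the set of times $t$ of marks such that:

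1. no short detour covering $t$ beats $\gamma$ when $x_t$ is set to zero;
2. every long detour $\delta$ covering $t$ has $\hat x(I(\delta))+b_\delta(y)\ge B/2$.

A short detour covers at most one special time, so $S$ is determined by $(\gamma,y,\hat x)$. We *accept* $\gamma$ if no detour $\delta$ with $I(\delta)\cap S=\emptyset$ beats it. For given $(\gamma,y,\hat x)$, acceptance does not depend on the bits $x_S=(x_t)_{t\in S}$.

The test is applied to exponentially many paths. The key fact is that its errors are nevertheless small in total, for every matrix.

**Lemma 6.** *The path $\Gamma$ is always accepted. For every $\eta$, the mean over $\zeta$ of the number of other accepted paths is at most $N^{-2}$.*

*Proof.* Nothing beats $\Gamma$, which gives the first claim.

Suppose that $j$ blocks are bad, and choose one special time from each. Let $\gamma$ be accepted, and let $\delta$ be a detour covering none of the chosen times. We claim that $\delta$ does not beat $\gamma$.

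- If $I(\delta)$ misses $S$, this is the acceptance condition.
- If $I(\delta)$ meets $S$ and $\delta$ is short, it follows from condition 1, since raising $x_t$ only helps $\gamma$.
- If $I(\delta)$ meets $S$ and $\delta$ is long, condition 2 and (4) give a deficit of at least $B/4\ge1$.

At each chosen time, $\gamma$ is at a vertex or at the midpoint of a diagonal edge. There are at most $2N+1$ possibilities. On each stretch into which these places divide it, $\gamma$ is beaten by no detour, so it is the unique $\widetilde W$-optimal path between the ends of the stretch. Hence at most $(2N+1)^j$ paths are accepted. Finally,

$$\mathbb E_\zeta(2N+1)^j\le(1+2N\cdot N^{-5})^{2N}\le1+N^{-2}.\qquad∎$$

Let $\rho(\eta)$ be the probability over $\zeta$ that the set $S$ belonging to $\Gamma$ has at least $n/h^2$ elements. If no block is bad, each time supplied by Lemma 5 lies in this set. Indeed, condition 1 holds because $x_t=0$ and nothing beats $\Gamma$. Condition 2 follows from $t\notin\mathcal C$ and (4). Therefore

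$$\mathbb E[1-\rho]\le Ch^{-1/2}.\tag{6}$$

**A congruence invisible at low degree.** The next correction uses duality and hypercontractivity, as in [15].

**Lemma 7.** *Let $|S|\ge n/h^2$, $j\in\mathbb Z$ and $d=\lfloor n/h^5\rfloor$. There is a real function $\psi_{S,j}$ on $\{0,1\}^S$, orthogonal under the Bernoulli$(p)$ product law to all polynomials of degree at most $d$, such that everywhere*

$$\big|\psi_{S,j}-\big(m\mathbf 1\{x(S)\equiv j\bmod m\}-1\big)\big|\le N^{-2}.$$

*Proof.* The function $g=m\mathbf 1\{x(S)\equiv j\}-1$ is the sum of $\omega^{x(S)-j}$ over the $m$-th roots of unity $\omega\ne1$. We have

$$\omega^{x_t}=(q+p\omega)+(\omega-1)(x_t-p).$$

So the squared norms of the orthogonal components of $\omega^{x(S)}$, indexed by degree, form a binomial distribution with parameters $|S|$ and $pq|\omega-1|^2\ge c/h^2$. The projection $g_{\le d}$ onto polynomials of degree at most $d$ therefore satisfies $\|g_{\le d}\|_2\le m\,e^{d-cn/h^4}$.

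Every polynomial $P$ of degree at most $d$ in independent Bernoulli$(p)$ variables satisfies $\|P\|_2\le C^d\|P\|_1$ [16, Ch. 10]. On these polynomials with the $L^1$ norm, the functional $P\mapsto\mathbb E[gP]$ thus has norm at most $C^d\|g_{\le d}\|_2\le N^{-2}$. By the Hahn–Banach theorem it is represented by a function $g'$ with $\|g'\|_\infty\le N^{-2}$. Take $\psi_{S,j}=g-g'$. ∎

**Proof of Theorem 1.** Put $\psi_{S,j}=0$ when $|S|<n/h^2$. Define

$$\phi(\eta)=\mathbb E_\zeta\sum_\gamma\mathbf 1\{\gamma\text{ accepted}\}\,\psi_{S,j}(x_S),\qquad j=r-\big(W(\gamma)-x(S)\big),\tag{7}$$

where the sum is over complete paths, and $x$ and $S$ are those belonging to $\gamma$. Note that $j$ does not depend on $x_S$.

We first show that $\mathbb E[\phi P]=0$ for every polynomial $P$ of degree at most $n/h^6$. Fix $\gamma$ and $y$, and use (5) to integrate over $\hat x$. For a fixed $U$ and a fixed value of $\hat x$, the set $S$ is fixed. Once we also fix the marks outside $S$, so are $j$ and the acceptance indicator. What remains is the mean over $x_S$ of

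$$\psi_{S,j}(x_S)\cdot P\prod_{t\in U}x_t.$$

The second factor has degree at most $Cn/h^6\le d$, so this mean vanishes by Lemma 7.

Next we estimate $\phi$ pointwise. Lemma 7 evaluates the term $\gamma=\Gamma$ in (7). Lemma 6, together with $|\psi_{S,j}|\le m$, bounds all the other terms. For every $\eta$ we obtain

$$\big|\phi-\rho\,\big(m\mathbf 1\{L\equiv r\}-1\big)\big|\le(m+1)N^{-2}\le1/N.\tag{8}$$

In particular $\phi\ge-1-1/N$. Hence

$$\mu=\Big(1+\frac N{N+1}\,\phi\Big)\mathbb P$$

is a probability law, and it is $k$-wise independent for all $k\le n/h^6=N/h^{10006}$. We may take $A=10007$.

On $\{L\not\equiv r\}$ the density of $\mu$ is at most $1-\rho+2/N$. So (6) gives $\mu[L\not\equiv r]\le Ch^{-1/2}$. Finally, $\mathbb E\phi=0$ and (8) give $m\,\mathbb E[\rho\mathbf 1\{L\equiv r\}]\le1+1/N$. Together with (6), this yields $\mathbb P[L\equiv r]\le1/m+Ch^{-1/2}$. ∎

## VI. Optimality of the construction

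To prove Theorem 2 we approximate $f=\mathbf 1\{L>Q\}$ by a polynomial, with an error that is controlled pointwise by polynomials. This is the general strategy of [8]. In this section $N\ge2$ is arbitrary.

Write $g=\sum_Sg_S$ for the orthogonal expansion under $\mathbb P$, where $S$ now runs over sets of entries and $g_S$ is a multiple of $\prod_{e\in S}(\eta_e-p)$. Norms are in $L^2(\mathbb P)$ unless indicated.

A *chain* is a set of entries, possibly empty, that is strictly increasing in both coordinates. Order the chains by decreasing size, with a fixed order for ties. Let $\Pi(\eta)$ be the first chain consisting of ones. Then $|\Pi|=L\le N$.

**Decay of high degrees.** We need an estimate of the type introduced in [17]. If $F$ is a function of $\Pi(\eta)$ with values in a Euclidean unit ball, then

$$\sum_S\Big(1+\frac1{8N}\Big)^{|S|}\|F_S\|^2\le2.\tag{9}$$

To see this, let $\partial_T$ be the iterated difference in the entries of $T$, and put

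$$a_j=\max_\eta\sum_{|T|=j,\ \eta|_T\equiv1}|\partial_TF(\eta)|^2.$$

For $j\ge1$, a term vanishes unless $T$ meets $\Pi(\eta)$, because deleting other ones does not change $\Pi$. For $e\in T\cap\Pi(\eta)$ we have

$$\partial_TF(\eta)=\partial_{T\setminus e}F(\eta)-\partial_{T\setminus e}F(\eta^{e\to0}).$$

Thus $a_j\le4Na_{j-1}$, and $a_0\le1$. Since $\partial_TF$ does not depend on the entries in $T$,

$$\sum_S\binom{|S|}j\|F_S\|^2=(pq)^j\sum_{|T|=j}\|\partial_TF\|^2\le a_j\le(4N)^j.$$

Multiplying by $(8N)^{-j}$ and summing over $j$ proves (9).

**A smooth truncation.** Put $D=432Nh^2$ and $\varepsilon^2=2(1+\frac1{8N})^{-D}\le2e^{-48h^2}$. Following the classical construction of cutoff functions [18], let

$$\theta(s)=\Pr[D+U_1+\dots+U_N>s],$$

where the $U_i$ are independent and uniform on $[0,D/(3hi)]$. Then $\theta=1$ for $s\le D$, and $\theta=0$ for $s\ge2D$.

Define $\theta_0=\theta$ and $\theta_j(s)=\theta_{j-1}(s-1)-\theta_{j-1}(s)$. For $1\le j\le N$, the function $\theta_j$ vanishes outside $(D,3D]$. Placing one difference on each of the first $j$ uniform densities gives

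$$|\theta_j|\le j!\,(6h/D)^j.$$

Put $H_Tg=\sum_{S\supset T}\theta_{|T|}(|S|)\,g_S$, a polynomial of degree at most $3D$. For any chain $\Pi_0$, Newton's formula gives

$$\sum_{T\subset\Pi_0}H_Tg=\sum_S\theta(|S\setminus\Pi_0|)\,g_S.\tag{10}$$

The operator on the right acts only on the entries outside $\Pi_0$. So (10) vanishes at $\eta$ whenever $g$ vanishes on all matrices that agree with $\eta$ on $\Pi_0$.

**The pointwise error.** Let $R=H_\emptyset f$ and $f^T=f\,\mathbf 1\{T\subset\Pi\}$.

If $f(\eta)=1$, use (10) with $g=1-f$ and $\Pi_0=\Pi(\eta)$. This gives $1-R=\sum_{\emptyset\ne T\subset\Pi(\eta)}H_Tf$ at $\eta$.

If $f(\eta)=0$, every chain $\Pi_0$ of size greater than $Q$ contains a zero of $\eta$. Use (10) with $g=\mathbf 1\{\Pi=\Pi_0\}$ and sum over these chains. This gives $R=-\sum_{1\le|T|\le N}H_Tf^T$ at $\eta$.

In both cases

$$|f-R|\le\sum_{j=1}^N\Bigg[\Big(\binom Nj\sum_{|T|=j}(H_Tf)^2\Big)^{1/2}+\Big|\sum_{|T|=j}H_Tf^T\Big|\Bigg].\tag{11}$$

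Apply (9) to $f$, and to the vector $\binom Nj^{-1/2}(f^T)_{|T|=j}$. For the second term in (11), use also the Cauchy–Schwarz inequality over the subsets $T\subset S$. Each of the two terms with index $j$ then has norm at most

$$\binom Nj^{1/2}\binom{3D}j^{1/2}j!\Big(\frac{6h}D\Big)^j\varepsilon\le\Big(6h\sqrt{3N/D}\Big)^j\varepsilon=2^{-j}\varepsilon.$$

The squares of these terms, and $R^2$, are polynomials of degree at most $6D\le k$. Their means are therefore the same under $\mu$ and $\mathbb P$. So the $L^2$ norm of $f-R$ is at most $2\varepsilon$ under both laws, while that of $R$ is the same under both. It follows that

$$\big|\mu[L>Q]^{1/2}-\mathbb P[L>Q]^{1/2}\big|\le4\varepsilon.$$

Summing over $0\le Q<N$ bounds the total variation distance by $8N\varepsilon\le N^{-\log N}$. This proves Theorem 2. ∎

## VII. Conclusions

For fixed $p$ and sequences of equal length $N$, we have determined up to logarithmic factors how far the independence assumption behind the Priezzhev–Schütz distribution can be weakened. As an identity for typical $Q$, the formula needs independence of order $N^2$. As an approximation in total variation, it holds with independence of order $N\log^2N$, and it can fail completely at order $N/(\log N)^A$.

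Our example alters the distribution on the scale of individual values of $L$, which is the information that the exact solution adds to the thermodynamic limit. It does not show that the Tracy–Widom law fails. Theorem 2 implies that independence of order $N\log^2N$ suffices for that law, but the smallest sufficient order remains open. So does the correct power of the logarithm in the total variation threshold.
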